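# The Global Minimum of Dual Principal Component Pursuit on Uniform Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) fits a hyperplane to data by minimizing an $\ell_1$ norm on the sphere, a non-convex problem that is hard to approximate for general matrices. We solve it asymptotically for $M$ independent uniform points on the sphere of $\mathbb R^D$, when $D\to\infty$ and $M/D\to\alpha$, for every $\alpha>1$. The normalized global minimum converges to the value of a one-dimensional convex stochastic control problem. For each fixed $\epsilon>0$, a number of matrix–vector products independent of $D$ comes within a factor $1+\epsilon$ of the minimum with high probability. We also treat data containing sufficiently many uniform inliers in a subspace of proportional dimension and codimension. The main step is a proof that the associated spin glass has no overlap gap, a property that earlier optimality results for perceptron algorithms assumed.

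## 1. Introduction

Fitting a hyperplane by least squares is a non-convex problem, yet it is completely understood. The solution is a singular vector of the data matrix, and for random data the optimal value is given by the limit of the smallest singular value [17]. Least squares is, however, fragile under outliers. For this reason Tsakiris and Vidal [21] proposed *Dual Principal Component Pursuit*,

$$\min_{\|b\|_2=1}\|\tilde{\mathcal X}^\top b\|_1, \tag{1}$$

where the columns of $\tilde{\mathcal X}$ are the data. They asked when the global minimizers of (1) are orthogonal to the inliers, and how (1) can be solved efficiently.

Much is known about the first question [21, 22]. Answers to the second show that an algorithm finds *some* normal to the inliers. This solves (1) only when the inliers single out the minimizer. If their subspace has large codimension, all normals fit them equally well, and the minimizer is decided by the outliers alone. For this unstructured core of (1), we know of no earlier determination of the optimal value and no proof that an efficient algorithm approaches it.

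In this paper we settle both points for uniform random data whose number is proportional to the dimension. The limiting minimum is the least expected absolute value of a martingale whose volatility stays within $\alpha^{-1/2}$ of one in root mean square. Up to any fixed accuracy, it is attained in time linear in the size of the data. Both statements extend to a class of robust losses that includes the Huber and log-cosh losses.

That the control value is attainable by an algorithm is essentially due to Montanari and Zhou [14]. Our contribution is that *no unit vector does better*. The corresponding statement is false for many random optimization problems, in which gaps in the set of overlaps between good solutions obstruct such algorithms [10]. We exclude these gaps by a weighted interpolation inequality for positive functions.

## 2. Problem Formulation

We fix the data model in Section 2.1 and pose our two problems in Sections 2.2 and 2.3.

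### 2.1. Data Model

The outliers $\mathcal O=[o_1,\dots,o_M]$ are independent and uniform on $\mathbb S^{D-1}$. Throughout, $D\to\infty$ and $M/D\to\alpha\in(1,\infty)$, and "with high probability" means with probability tending to one. Inliers are added in Corollary 1. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the supremum norm of a function.

**Definition 1.** *A loss $\ell:\mathbb R\to[0,\infty)$ is admissible if it is even, convex, non-constant and 1-Lipschitz, and $\ell'$ is concave on $(0,\infty)$.*

The absolute value, the Huber loss and $\log\cosh$ are admissible.

Multiplying the $o_i$ by independent chi-distributed radii with $D$ degrees of freedom gives the rows $a_i$ of a standard Gaussian matrix $A\in\mathbb R^{M\times D}$. The radii are uniformly $(1+o(1))\sqrt D$, and $\|A\|=(1+o(1))(\sqrt M+\sqrt D)$. Hence, in probability and uniformly over unit vectors $b$,

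$$H(b):=\frac1M\sum_{i=1}^M\ell(a_i\cdot b)=\frac1M\sum_{i=1}^M\ell(\sqrt D\,o_i\cdot b)+o(1). \tag{2}$$

We may therefore work with $H$. For $\ell=|\cdot|$ it is, up to $o(1)$, the objective of (1) multiplied by $\sqrt D/M$.

### 2.2. Conceptual Formulation

As observed in [21], the objective is a quadrature rule for an integral over the sphere that does not depend on $b$. Minimizing it amounts to finding the direction in which this rule underestimates the most.

**Problem 1.** *Does $\min_{|b|=1}H(b)$ converge, and to what?*

### 2.3. Computational Formulation

Knowing the optimal value need not help to locate a minimizer.

**Problem 2.** *Can a vector within a factor $1+\epsilon$ of the global minimum be computed in polynomial time?*

## 3. Related Work

We review results on (1) in Section 3.1 and the relevant spin glass literature in Section 3.2.

### 3.1. $\ell_1$ Minimization on the Sphere

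Problem (1) goes back at least to Späth and Watson [18]. Recovery guarantees in the presence of a planted solution are given in [16, 21, 22]. The minimum in Problem 1 enters such guarantees as the permeance statistic of [12] and as the constants $c_{\mathcal X,\min}$ and $c_{\mathcal O,\min}$ of [22], where it is bounded by concentration inequalities. Gordon's comparison theorem [8] gives a sharper lower bound, which we show is never tight. For general matrices, Bhattiprolu [2] proves almost polynomial inapproximability, unless NP has randomized quasi-polynomial algorithms.

### 3.2. Connections with Spin Glasses

The function $H$ is the Hamiltonian of a spherical perceptron. Piecewise linear costs were studied by the replica method in [7]. Subag [19] and Montanari [13] optimized Gaussian spin glasses that have no overlap gap. El Alaoui and Sellke [5] treated the negative perceptron, *assuming* the absence of a gap. Montanari and Zhou [14] described by stochastic control the values that incremental message passing reaches for general losses. Theorem 4 below is a special case of their result in substance, and we give a short proof.

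Our free energy bound, Proposition 1, adapts the contact-point method of Mourrat [15]. It also uses a localization estimate in the spirit of [6] and the projection argument of [4]. The calculus for the Parisi equation is that of [1, 11]. Excluding gaps by convexity is classical for Gaussian spherical models [20], where the relevant function is explicit.

We also recall, without having been able to consult them, 2026 preprints of OpenAI on perceptron free energies and jamming, and of Lopatto and of H.-B. Chen on the support of the Sherrington–Kirkpatrick Parisi measure. The use of contact points for perceptrons, and of shape properties of the optimal diffusion to exclude gaps, should be credited to those works. We use none of their results and claim no priority for Proposition 1. What we present as new is Lemma 3, Theorem 3, and their consequences, Theorems 1 and 2.

## 4. Theoretical Analysis

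In this section we state and interpret the results on Problem 1. All proofs are in Section 6.

### 4.1. A Martingale Perspective

Suppose that $b$ is assembled from many short orthogonal steps. If the steps ignore the data, the residual $a_i\cdot b$ of a typical point performs a standard Brownian motion $W$ on $[0,1]$. A step that uses the data has $D$ degrees of freedom with which to damp $M$ residuals. This suggests a damping budget of $1/\alpha$ at each instant. Define

$$\kappa_\ell(\alpha):=\inf\Big\{\mathbb E\,\ell\Big(\int_0^1(1-\varphi_t)\,dW_t\Big):\ \varphi\text{ predictable},\ \ \mathbb E\varphi_t^2\le\frac1\alpha\ \text{ for all }t\Big\}. \tag{3}$$

This is a convex problem. We write $\kappa$ when $\ell=|\cdot|$.

### 4.2. The Non-Convex Problem

A global minimizer has no evident reason to be built from short steps. Nevertheless, (3) gives its value.

**Theorem 1.** *For every admissible $\ell$ and every $\alpha>1$, $\min_{|b|=1}H(b)\to\kappa_\ell(\alpha)$ in probability. In particular,*

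$$\frac{\sqrt D}{M}\min_{|b|=1}\|\mathcal O^\top b\|_1\longrightarrow\kappa(\alpha).$$

For comparison, inserting $\ell(x)=x^2$ in (3) gives $(1-\alpha^{-1/2})^2$, the limit of the smallest eigenvalue of $A^\top A/M$ [17]. Theorem 1 is the $\ell_1$ counterpart of that law. Geometrically, the zonotope $\sum_i[-a_i,a_i]$ has inradius $(\kappa(\alpha)+o(1))M$.

Let $Z$ be standard normal. Gordon's lower bound for the limit is $\kappa_G(\alpha)=\mathbb E(|Z|-\lambda)_+$, where $\lambda>0$ solves $\mathbb E\min(Z^2,\lambda^2)=1/\alpha$.

**Theorem 2.** *For every $\alpha>1$ we have $\kappa(\alpha)>\kappa_G(\alpha)>0$, and*

$$\kappa(\alpha)\ge\sqrt{\frac2\pi}\Big(1-\frac{c_*}{\sqrt\alpha}\Big),\qquad c_*=\int_0^1(1-t^2)^{-1/4}dt=1.1981\ldots \tag{4}$$

*As $\alpha\to\infty$, (4) is an equality up to $o(\alpha^{-1/2})$.*

Thus $c_*$ is the sharp constant in the one-sided integration error of [21]. It equals the arithmetic–geometric mean of $1$ and $\sqrt2$. Gordon's bound gives $\sqrt{\pi/2}=1.2533\ldots$ in its place.

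### 4.3. The Absence of an Overlap Gap

Call $h:\mathbb R\to[0,\infty)$ *regular* if it is smooth and all its derivatives of order at least one are bounded. Let $\mathcal M$ be the set of right-continuous nondecreasing functions $\mu:[0,1]\to[0,1]$. For $\mu\in\mathcal M$ put $\chi(t)=\int_t^1\mu$, and let $\Phi=\Phi_\mu(t,x)$ solve the Parisi equation

$$\partial_t\Phi+\tfrac12\big(\Phi''-\mu(t)\Phi'^2\big)=0,\qquad\Phi(1,\cdot)=h. \tag{5}$$

If $\mu=1$ on $[\hat q,1]$ for some $\hat q<1$, define

$$S(\mu)=\frac12\int_0^{\hat q}\frac{dt}{\chi(t)}+\frac12\log(1-\hat q),\qquad\mathcal P(\mu)=\alpha\Phi_\mu(0,0)-S(\mu).$$

These do not depend on the choice of $\hat q$. Let $db$ be the uniform probability measure on the sphere, and let $\mathcal Z=\int\exp(-\sum_{i\le M}h(a_i\cdot b))\,db$.

**Proposition 1.** *For every regular $h$ and every such $\mu$, $\ \liminf\,(-D^{-1}\mathbb E\log\mathcal Z)\ge\mathcal P(\mu)$.*

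In the physical picture, the best $\mu$ is the distribution function of the overlap between two samples from the Gibbs measure. The next theorem says that it has no gap.

**Theorem 3.** *Let $h$ be regular and even, with $h''$ positive and nonincreasing on $[0,\infty)$. Fix $\hat q<1$ with $\hat q/(1-\hat q)>\alpha\|h'\|^2$. Then $\mathcal P$ has a maximizer among the $\mu\in\mathcal M$ equal to $1$ on $[\hat q,1]$. Every maximizer is the distribution function of a measure whose support is an interval $[0,q_*]$, possibly with $q_*=0$.*

On the support, optimality gives exactly the budget in (3). As the support has no holes, the best lower bound produces a feasible control, and Theorem 1 follows.

## 5. Incremental Dual Principal Component Pursuit

We now turn to Problem 2. Algorithm 1 takes bounded Lipschitz functions $\varphi_j:\mathbb R^{j-1}\to\mathbb R$, $1\le j<n$, with $0<\mathbb E\varphi_j^2<1/\alpha$ for standard normal arguments. They discretize a control in (3) and are applied entrywise.

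**Algorithm 1** Incremental DPCP

1. Draw a random unit vector $e_1$ and set $\xi_1=Ae_1$.
2. For $j=1,\dots,n-1$:
   - set $w_j=\varphi_j(\xi_1,\dots,\xi_{j-1})\odot\xi_j$ and draw $z_j\sim N(0,I_D/D)$;
   - project $-D^{-1}A^\top w_j+(1-\alpha\mathbb E\varphi_j^2)^{1/2}z_j$ onto $\{e_1,\dots,e_j\}^\perp$, and normalize the result to get $e_{j+1}$;
   - set $\xi_{j+1}=Ae_{j+1}+w_j$.
3. Return $\hat b=n^{-1/2}(e_1+\dots+e_n)$.

**Theorem 4.** *For every admissible $\ell$, $\alpha>1$ and $\epsilon>0$, there are $n$ and $\varphi_1,\dots,\varphi_{n-1}$, independent of $D$, such that $H(\hat b)\le\kappa_\ell(\alpha)+\epsilon$ with high probability.*

The algorithm uses $2n-1$ matrix–vector products, hence $O(MD)$ operations. For $\ell=|\cdot|$, Theorems 1 and 2 convert the additive guarantee into a factor $1+\epsilon$ relative to the global minimum.

The result also solves (1) in the presence of sufficiently many inliers.

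**Corollary 1.** *Let $\tilde{\mathcal X}$ consist of $\mathcal O$ and of $N$ further independent points, uniform on the unit sphere of an unknown $d$-dimensional subspace $\mathcal V$. Suppose that $d/D\to\delta\in(0,1)$ and $N/D\to\nu$, with*

$$\frac{\nu}{\nu+\alpha}>\delta,\qquad\frac{\nu\,\kappa(\nu/\delta)}{\sqrt\delta}>\sqrt2\,(\alpha+\sqrt\alpha). \tag{6}$$

*Then, with high probability, the minimum of (1) is $\frac M{\sqrt D}\big(\kappa(\frac\alpha{1-\delta})+o(1)\big)$. For each fixed $\epsilon>0$, a randomized polynomial-time algorithm attains it within a factor $1+\epsilon$ with high probability.*

Condition (6) holds for any $\alpha$ and $\delta$ once $\nu$ is large. We have not optimized it.

## 6. Proofs

Sections 6.1–6.3 prove Theorem 3, and Section 6.4 proves Proposition 1. The remaining results follow in Sections 6.5–6.7. For functions of $(t,x)$, primes denote derivatives in $x$.

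### 6.1. The Parisi Equation

Let $h$ be regular, and first let $\mu$ be a step function. If $\mu=m$ on $[t,t')$, then (5) is solved by

$$e^{-m\Phi(t,x)}=\mathbb E\,e^{-m\Phi(t',x+\sqrt{t'-t}\,Z)},$$

with a plain Gaussian average when $m=0$. Put $u=\Phi'$ and $G=\Phi''$. Let $dX_t=-\mu u\,dt+dW_t$, with $X_0=0$ unless stated otherwise. Along $X$, Itô's formula gives

$$\begin{aligned}d\Phi&=-\tfrac12\mu u^2dt+u\,dW,&\qquad du&=G\,dW,\\ dG&=\mu G^2dt+G'\,dW,&dG'&=3\mu GG'\,dt+G''\,dW.\end{aligned} \tag{7}$$

Starting $X$ at any $(t,x)$, the second identity gives $|u|\le\|h'\|$ and $\mathbb E\int G^2\le\|h'\|^2$. The third then gives $|G|\le\|h''\|+\|h'\|^2$. Each higher derivative solves a linear equation whose coefficients and source involve only lower ones. So all $x$-derivatives of $\Phi$ are bounded uniformly in $\mu$.

Subtracting the equations for $(\tilde\mu,\tilde h)$ and $(\mu,h)$ yields

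$$(\tilde\Phi-\Phi)(t,x)=\mathbb E\Big[(\tilde h-h)(\hat X_1)-\frac12\int_t^1(\tilde\mu-\mu)\,u(s,\hat X_s)^2ds\Big], \tag{8}$$

where $\hat X$ starts at $(t,x)$ and has drift $-\tilde\mu(u+\tilde u)/2$. Thus $\Phi$ is uniformly Lipschitz in $\mu\in L^1$. By interpolation, $\Phi$ and its $x$-derivatives extend continuously to all of $\mathcal M$, and (7) and (8) persist. From (8) we obtain the first variation

$$\frac d{d\epsilon}\Big|_{0^+}\Phi_{\mu+\epsilon(\tilde\mu-\mu)}(0,0)=-\frac12\int_0^1(\tilde\mu-\mu)\,\mathbb Eu(t,X_t)^2\,dt. \tag{9}$$

**Lemma 1.** *If $\tilde\chi\le\chi+\eta$ on $[0,1]$, then $\Phi_{\tilde\mu}(0,0)\ge\Phi_\mu(0,0)-\frac12\eta\|h'\|^2$.*

*Proof.* For any element of $\mathcal M$, the function $p(t)=\mathbb Eu(t,X_t)^2$ is nondecreasing, since $u$ is a martingale. Hence
$$\int(\tilde\mu-\mu)p\,dt=(\tilde\chi-\chi)(0)\,p(0)+\int(\tilde\chi-\chi)\,dp\le\eta\|h'\|^2.$$
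Integrate (9) along the segment from $\mu$ to $\tilde\mu$. ∎

### 6.2. The Key Inequality

In this subsection and the next, $h$ is as in Theorem 3. Then $\Phi$ is even in $x$. Put $g=\chi G$.

**Lemma 2.** *Let $0<t<1$ and $\chi(t)>0$.*

*(a) We have $0<g\le1$, and $g'\le0$ for $x\ge0$.*

*(b) $X_t$ has a smooth even density $e^{-U}$ with $U''\le1/t+\mu(t)G$, and $U'\ge x/t$ for $x\ge0$.*

*Proof.* (a) Start $X$ at $(t,x)$ and put $I_s=\int_t^s\mu G$. By (7), the processes $e^{-I}G$, $e^{-I}(1-g)$ and $e^{-3I}G'$ are bounded martingales. Since $h''>0$ and $\chi(1)=0$, the first two give $G>0$ and $g\le1$. For $x>0$, stop the third when $X$ hits $0$, where $G'$ vanishes. As $h'''\le0$ on $[0,\infty)$, we get $G'(t,x)\le0$.

(b) By Girsanov's theorem and (5), the law of $X$ on $[0,t]$ has density $\exp(-\int_0^t\mu(s)\,d\Phi(s,W_s))$ with respect to Wiener measure. Integrate by parts and condition on the endpoint. The density of $X_t$ relative to $N(0,t)$ is then

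$$w(t,x)=e^{-\mu(t)\Phi(t,x)}\;\mathbb E\exp\int_{[0,t]}\Phi\big(s,\tfrac st x+B_s\big)\,d\mu(s),$$

where $B$ is a Brownian bridge from $0$ to $0$ on $[0,t]$ and $\mu(0^-)=0$. Since $\Phi$ is convex in $x$, the expectation is log-convex. This gives the bound on $U''$. The formula also shows that $w$ and its $x$-derivatives grow at most exponentially.

It remains to show that $v=w'\le0$ for $x\ge0$. This monotonicity passes to weak limits of the law of $X_t$. We may therefore take $\mu$ to be a step function vanishing on some $[0,t_0]$, where $v=0$. The Fokker–Planck equation reads

$$\partial_tw=\tfrac12w''+(\mu u-x/t)w'+\mu(G-xu/t)w.$$

Differentiating,

$$\partial_tv=\tfrac12v''+\Big(\mu u-\frac xt\Big)v'+\Big(2\mu G-\frac{1+\mu xu}t\Big)v+\mu\Big(G'-\frac{u+xG}t\Big)w.$$

On $\{x>0,\ t>t_0\}$ the last term is nonpositive by (a), the coefficient of $v$ is bounded above, and the drift grows linearly. Moreover $v(t,0)=0$. The maximum principle for solutions of exponential growth gives $v\le0$. ∎

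The next inequality uses only these shape properties.

**Lemma 3.** *Let $m,t>0$. Let $g:\mathbb R\to(0,1]$ be smooth, even and nonincreasing on $[0,\infty)$, with $g'$ and $g''$ bounded. Let $e^{-U}$ be a smooth even probability density with $U''\le1/t+mg$, and $U'\ge x/t$ for $x\ge0$. Then, under this density,*

$$\mathbb E\,g''^2\ \ge\ \frac m4\,\mathbb E\big[(25-41g)\,g'^2\big]-\frac{75}{16}m^2\,\mathbb E\big[g^2(1-g)^2\big]. \tag{10}$$

*Proof.* By symmetry we work on $x>0$. Write $TK=K'-U'K$. If $K$ is bounded and $C^1$ with $K(0^+)=0$, then $\int_0^R(TK)e^{-U}\to0$ as $R\to\infty$. We use two such functions.

First take $K=g'^2/x$. Then $TK=2g'g''/x-g'^2/x^2-U'g'^2/x\le g''^2-g'^2/t$, so

$$\mathbb Eg''^2\ge t^{-1}\mathbb Eg'^2. \tag{11}$$

Next define the nonnegative functions
$$p=-g'/g,\qquad s=U'/4,\qquad y=(p-s)_+,\qquad a=5m(1-g),$$
and take $K=g^2(ap-\frac49y^3)$. It vanishes at $0$. It is bounded, because positivity of $g$ implies $g'^2\le2\|g''\|g$, and so $g^2y^3\le|g'|^3/g\le2\|g''\||g'|$.

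Put $z=g''/g$. Using $p'=p^2-z$ and $a'=5mgp$, we find

$$\frac{g''^2-TK}{g^2}=z^2+\Big(a-\frac43y^2\Big)z+ap^2+4asp+\frac49y^2(3p^2-2py-4sy)-5mgp^2-\frac13y^2U''.$$

The first two terms sum to at least $-\frac14(a-\frac43y^2)^2$. Hence the right side is at least

$$-\frac{a^2}4+a\Big(p^2+\frac23y^2+4sp\Big)+\frac49y^2\big(3p^2-2py-4sy-y^2\big)-5mgp^2-\frac13y^2U''.$$

We bound three of these terms.

- Since $y^2\ge p^2-2sp$, the second term is at least $\frac53ap^2$.
- If $y>0$, then $p=y+s$ and the bracket in the third term equals $3s^2$. So that term is nonnegative.
- Since $y\le p$, we have $y^2U''\le p^2(1/t+mg)$.

Multiplying by $g^2$ and integrating gives

$$\mathbb Eg''^2\ge\frac13\,\mathbb E\Big[\Big(m(25-41g)-\frac1t\Big)g'^2\Big]-\frac{25}4m^2\,\mathbb E\big[g^2(1-g)^2\big]. \tag{12}$$

Add $\frac14$ of (11) to $\frac34$ of (12). The terms in $1/t$ cancel, and (10) follows. ∎

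### 6.3. Proof of Theorem 3

The feasible $\mu$ are the distribution functions of probability measures $\zeta$ on $[0,\hat q]$. They form a compact subset of $L^1$ on which $\mathcal P$ is continuous, so a maximizer exists. Fix one, and put

$$R(t)=\mathbb EG(t,X_t)^2,\qquad\Gamma(t)=\alpha\mathbb Eu(t,X_t)^2-\int_0^t\chi^{-2}.$$

By (7) and evenness, $\Gamma(0)=0$, and $\Gamma'=\alpha R-\chi^{-2}$ is continuous on $[0,\hat q]$.

By (9), the derivative of $\mathcal P$ toward $\tilde\mu$ is $-\frac12\int_0^{\hat q}(\tilde\mu-\mu)\Gamma$. Hence $\zeta$ is supported on the minimizers of $J(q)=\int_q^{\hat q}\Gamma$. Since $\chi(t)\le1-t$, we have $\Gamma(\hat q)\le\alpha\|h'\|^2-\hat q/(1-\hat q)<0$, so $\hat q$ is not a minimizer. The first and second order conditions for $J$ give

$$\Gamma=0\quad\text{and}\quad\Gamma'\le0\qquad\text{on }\operatorname{supp}\zeta. \tag{13}$$

This is valid also at $q=0$, because $J'(0)=0$.

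On an open interval where $\mu$ is constant, (7) gives

$$R'=\mathbb E[G'^2+2\mu G^3],\qquad R''=\mathbb E[G''^2+12\mu GG'^2+6\mu^2G^4].$$

Suppose that $q_0=\min\operatorname{supp}\zeta>0$. On $(0,q_0)$ we have $\mu=0$, so $\chi$ is constant. Also $R'=\mathbb EG'^2>0$, since $G$ is positive and integrable in $x$. Thus $\Gamma'<\Gamma'(q_0)\le0$ on this interval, contradicting $\Gamma(0)=\Gamma(q_0)=0$.

Suppose next that $q_1<q_2$ lie in the support and $(q_1,q_2)$ misses it. On this interval $\mu$ is a positive constant and $\chi$ is affine. With $m=\mu/\chi$,

$$(\chi^3R)''=\chi^3(R''-6mR'+6m^2R)=\chi\,\mathbb E\big[g''^2+m(12g-6)g'^2+6m^2g^2(1-g)^2\big].$$

As $\mu G=mg$, Lemma 2 supplies the hypotheses of Lemma 3. Since $\frac{25}4>6$, $\frac{41}4<12$ and $\frac{75}{16}<6$, the expectation is at least $\frac m4\mathbb Eg'^2>0$. So $\chi^3\Gamma'=\alpha\chi^3R-\chi$ is strictly convex on $[q_1,q_2]$. By (13) it is nonpositive at both ends, and therefore negative inside. This contradicts $\Gamma(q_1)=\Gamma(q_2)=0$. ∎

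### 6.4. Proof of Proposition 1

We add a hierarchical random field, tune its strength by a maximization, and then insert the rows of $A$ one at a time.

We may assume that $h$ is bounded: replace it by $\Lambda\tanh(h/\Lambda)\le h$ and let $\Lambda\to\infty$ using (8). Fix $\eta\in(0,1)$, an integer $L\ge2$, and a multiple $k\ge3L$ of $L$. Put $m_j=j/k$.

For a sequence $0=q_0\le\dots\le q_k=1$, let $\mu_q=m_j$ on $[q_{j-1},q_j)$ and $\theta_j(q)=1-\frac1k\sum_{i=j}^{k-1}q_i$. Then

$$\chi_q(t)=\min_{1\le j\le k}\big(\theta_j(q)-m_jt\big), \tag{14}$$

and the $j$-th term is minimal on $[q_{j-1},q_j]$. Choose $q$ so that $\mu_q=\max(1,\lceil k\mu\rceil)/k$ almost everywhere. Then $q_{k-1}<1$, $S(\mu_q)\le S(\mu)$ and $\chi_q\le\chi+1/k$.

**Step 1: the enriched system.** For $\sigma\in(0,\infty)^{k-1}$ put $T_j=\sigma_1^2+\dots+\sigma_j^2$. Let $z_\tau$ be a Brownian motion in $\mathbb R^D$ and let $b$ be uniform on the sphere, with $A,z,b$ independent. Let $\mathcal F_\tau$ be generated by $A$ and by $z$ up to time $\tau$. Write $\mathcal E_m[Y|\mathcal F]=m^{-1}\log\mathbb E[e^{mY}|\mathcal F]$. For $0\le n\le M$ define

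$$F_k=-\sum_{i\le n}h(a_i\cdot b)+\sqrt D\,z_{T_{k-1}}\cdot b,\qquad F_j=\mathcal E_{m_{j+1}}[F_{j+1}|\mathcal F_{T_j}]\quad(1\le j<k),$$

and let $P_n(\sigma)=F_0=\mathcal E_{m_1}[F_1]$, with no conditioning. For $\tau\in(T_{j-1},T_j]$ put $F(\tau,z_\tau)=\mathcal E_{m_j}[F_j|\mathcal F_\tau]$.

Let $Q_n$ be the law with density $\exp\sum_{j=1}^km_j(F_j-F_{j-1})$. In the rest of this step, expectations refer to $Q_n$. The derivative of an operation $\mathcal E_m[Y|\cdot]$ above with respect to a parameter is the conditional mean of $\partial Y$. Its second derivative is the conditional mean of $\partial^2Y$ plus $m$ times the conditional variance of $\partial Y$.

Applying this to the variable $z$ gives $b_\tau:=\mathbb E[b|\mathcal F_\tau]=D^{-1/2}\nabla F(\tau,z_\tau)$. With the convention $b_{T_k}=b$, it also gives, for $\tau\in(T_{j-1},T_j]$,

$$\nabla^2F=D\,\mathbb E\Big[m_j(b_{T_j}-b_\tau)^{\otimes2}+\sum_{i>j}m_i(b_{T_i}-b_{T_{i-1}})^{\otimes2}\Big|\mathcal F_\tau\Big]\succeq\frac Dk\operatorname{Cov}(b|\mathcal F_\tau). \tag{15}$$

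The martingale $b_\tau$ stays in the unit ball and has diffusion matrix $D^{-1/2}\nabla^2F$. Therefore

$$\int_0^{T_{k-1}}\mathbb E\|\operatorname{Cov}(b|\mathcal F_\tau)\|_F^2\,d\tau\le k^2/D. \tag{16}$$

Put $r_j=\mathbb E|b_{T_j}|^2$ for $j\ge1$, $r_0=0$, and $\Theta_i=1-\frac1k\sum_{l=i}^{k-1}|b_{T_l}|^2$. By the heat equation, $\partial F_{i-1}/\partial(\sigma_i^2)$ is the conditional mean of $\frac12(\Delta F+m_i|\nabla F|^2)$ at time $T_i$. Taking the trace in (15), we obtain for $1\le j<i<k$

$$\partial_{\sigma_i}F_j=D\sigma_i\,\mathbb E[\Theta_i|\mathcal F_{T_j}],\qquad\text{and for every }i<k,\qquad\partial_{\sigma_i}P_n=D\sigma_i\theta_i(r). \tag{17}$$

Write the $i$-th increment of $z$ as $\sigma_i$ times a standard Gaussian vector. Since each $\mathcal E_m$ preserves convexity, $F_j$ is convex in $\sigma_i$ for $j<i$. The rule for second derivatives then gives

$$\partial_{\sigma_i}^2P_n\ge k^{-1}D^2\sigma_i^2\operatorname{Var}\big(\mathbb E[\Theta_i|\mathcal F_{T_j}]\big). \tag{18}$$

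**Step 2: the endpoints.** Define

$$\Psi_n=\sup_\sigma\Big\{\frac{P_n(\sigma)}D-\frac12\sum_j\theta_j(q)\sigma_j^2+\eta\sum_j\Big(\log\sigma_j-\frac{\sigma_j^2}2\Big)\Big\}.$$

By (17), $P_M$ increases in each $\sigma_j$. By Jensen's inequality, $P_M(0)\ge\mathbb E\log\mathcal Z$. Taking all $\sigma_j=\eta$ gives

$$\Psi_M\ge D^{-1}\mathbb E\log\mathcal Z-k(\eta^2-\eta\log\eta). \tag{19}$$

For $n=0$, put $e(x)=x-1-\log x\ge0$. A coordinate of $b$ has density at most $\frac12\sqrt D(1-\rho^2)^{(D-3)/2}$ at $\rho$. For any $\lambda>0$ we have $\sqrt D|z|\rho\le|z|^2/(2\lambda)+D\lambda\rho^2/2$ and $\log x\le\lambda x-1-\log\lambda$. Hence

$$\log\int e^{\sqrt Dz\cdot b}db\le\frac{|z|^2}{2\lambda}+\frac D2e(\lambda)+\frac{3\lambda}2+\log D.$$

Let $\chi_j=\chi_q(q_j)$, $\lambda_0=1/\chi_0\le k$ and $\lambda_j=\lambda_{j-1}+m_j\sigma_j^2$, and use $\lambda=\lambda_{k-1}$. Evaluating the Gaussian integrals gives

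$$P_0\le\frac D2\Big(e(\lambda)+\sum_{j<k}\frac1{m_j}\log\frac{\lambda_j}{\lambda_{j-1}}\Big)+\frac{3\lambda}2+\log D.$$

Put $x_j=\chi_j\lambda_j$, so that $x_0=1$. By (14) and the definition of $S$,

$$\theta_j(q)\sigma_j^2=q_j\lambda_j-q_{j-1}\lambda_{j-1}+\frac{x_j-x_{j-1}}{m_j},\qquad2S(\mu_q)=\sum_{j<k}\frac1{m_j}\log\frac{\chi_{j-1}}{\chi_j}+\log\chi_{k-1}.$$

Since $\chi_{k-1}=1-q_{k-1}$, summation by parts yields

$$e(\lambda)+\sum_{j<k}\Big(\frac1{m_j}\log\frac{\lambda_j}{\lambda_{j-1}}-\theta_j(q)\sigma_j^2\Big)-2S(\mu_q)=-\sum_{j<k}\Big(\frac1{m_j}-\frac1{m_{j+1}}\Big)e(x_j)\le0.$$

Also $P_n\le P_0$, because $h\ge0$. For $D\ge6/\eta$, the expression defining $\Psi_n$ is therefore at most $S(\mu)+o(1)+\eta\sum_j(\log\sigma_j-\sigma_j^2/4)$. So every $\Psi_n$ is attained in $(0,\infty)^{k-1}$, and

$$\Psi_0\le S(\mu)+o(1). \tag{20}$$

**Step 3: overlaps at a maximizer.** Let $\sigma$ attain $\Psi_{n+1}$, and work under $Q_{n+1}$. All estimates below are uniform in $n$.

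The first order condition is $\theta_i(r)=\theta_i(q)+\eta-\eta/\sigma_i^2$. It implies $\sigma_i^2\ge\eta/2$ and, by (14),

$$\chi_r\le\chi_q+\eta. \tag{21}$$

The second order condition gives $\partial_{\sigma_i}^2P_{n+1}\le4D$. Since $|b_{T_{j+1}}|^2=k(\Theta_{j+2}-\Theta_{j+1})$, (18) yields

$$\operatorname{Var}\big(\mathbb E[\,|b_{T_{j+1}}|^2\,|\mathcal F_{T_j}]\big)=O(1/D),\qquad1\le j\le k-3. \tag{22}$$

For $i=1,\dots,L-1$, choose by pigeonhole an index $j=j_i\in((i-1)k/L,\,ik/L]$ with $r_{j+1}-r_{j-1}\le2L/k$. By (16), choose $\tau_i\in(T_{j-1},T_j]$ with $\mathbb E\|\operatorname{Cov}(b|\mathcal F_{\tau_i})\|_F^2=O(1/D)$. Put $t_i=\mathbb E|b_{\tau_i}|^2\in[r_{j-1},r_j]$, with $t_0=0$ and $t_L=1$.

By Jensen's inequality, $|b_{\tau_i}|^2\le\mathbb E[\,|b_{T_{j+1}}|^2\,|\mathcal F_{\tau_i}]$. The two sides have means within $2L/k$, and the right side concentrates by (22). Thus $\mathbb E\big||b_{\tau_i}|^2-t_i\big|\le4L/k+o(1)$.

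Let $b,b'$ be conditionally independent copies given $\mathcal F_{\tau_i}$. Then $b\cdot b'$ has conditional mean $|b_{\tau_i}|^2$ and conditional variance at most $2\|\operatorname{Cov}\|_F+\|\operatorname{Cov}\|_F^2$. Consequently

$$\mathbb E|b\cdot b'-t_i|\le4L/k+o(1). \tag{23}$$

**Step 4: the cost of one row.** Keep $\sigma$ fixed and put $a=a_{n+1}$. Let $\Delta_j\in[-\|h\|,0]$ be the change in $F_j$ when this row is added. Then

$$\frac{dQ_{n+1}}{dQ_n}=\exp\Big(\Delta_k-\frac1k\sum_{j=0}^{k-1}\Delta_j\Big)\in[e^{-\|h\|},e^{\|h\|}].$$

So (23) holds under $Q_n$ with right side $\epsilon_0=e^{3\|h\|}(4L/k+o(1))$. From now on we work under $Q_n$, where $a$ is independent of $b$, $z$ and the other rows.

The increment $\Delta_0=P_{n+1}-P_n$ is obtained from $\Delta_k=-h(a\cdot b)$ by applying $\mathcal E_{m_k},\dots,\mathcal E_{m_1}$, now under $Q_n$. These operations are monotone in their argument and in $m$, and consecutive ones with equal $m$ merge. Raising the exponents therefore gives $\Delta_0\le Y_0$, where

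$$Y_L=-h(a\cdot b),\qquad Y_{i-1}=\mathcal E_{i/L}[Y_i|\mathcal F_{\tau_{i-1}}]\quad(i\ge2),\qquad Y_0=\mathcal E_{1/L}[Y_1].$$

Let $\tilde\mu=i/L$ on $[t_{i-1},t_i)$. Put $y_i=\mathbb E[b|\mathcal F_{\tau_i}]$ for $0<i<L$, with $y_L=b$ and $y_0=0$. We claim that

$$\mathbb E\,|Y_i+\Phi_{\tilde\mu}(t_i,a\cdot y_i)|\le\omega(\epsilon_0), \tag{24}$$

where $\omega$ depends only on $h$ and $L$, and $\omega(0^+)=0$.

This is clear for $i=L$. For the step from $i$ to $i-1$, put $f=e^{-(i/L)\Phi_{\tilde\mu}(t_i,\cdot)}$, and let $\bar f$ be its convolution with $N(0,t_i-t_{i-1})$. All the $Y_i$ and $\Phi_{\tilde\mu}$ are bounded by $\|h\|$. So it suffices to show that the conditional mean of $f(a\cdot y_i)$ is close to $\bar f(a\cdot y_{i-1})$.

For $i\ge2$, let $y_i'$ be a conditionally independent copy of $y_i$ given $\mathcal F_{\tau_{i-1}}$. The mean square of the difference equals

$$\mathbb E\big[(f(a\cdot y_i)-\bar f(a\cdot y_{i-1}))(f(a\cdot y_i')-\bar f(a\cdot y_{i-1}))\big].$$

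After integrating over $a$, the integrand is a $\frac12$-Hölder function of the Gram matrix of $(y_{i-1},y_i,y_i')$, with a constant depending only on $h$. It vanishes when $|y_i|^2=|y_i'|^2=t_i$ and all other entries equal $t_{i-1}$. Each entry is a conditional expectation of an overlap in (23), or equals $1$, and so lies within $\epsilon_0$ of its target in $L^1$. For $i=1$ we need only $\mathbb E\big||y_1|^2-t_1\big|\le\epsilon_0$. This proves (24).

By the choice of the $j_i$, we have $\tilde\mu\le\mu_r+2/L$. With (21) this gives $\tilde\chi\le\chi+1/k+\eta+2/L$. Lemma 1 and (24) now yield

$$D(\Psi_{n+1}-\Psi_n)\le\Delta_0\le-\Phi_\mu(0,0)+\tfrac12\|h'\|^2\Big(\frac1k+\eta+\frac2L\Big)+\omega(\epsilon_0).$$

Sum over $n<M$ and use (19) and (20). Let $D\to\infty$, then $\eta\to0$, then $k\to\infty$, and finally $L\to\infty$. ∎

### 6.5. Proof of Theorem 4

Take a nearly optimal control $\varphi$ in (3). For $n$ a power of two, let $Z_j=\sqrt n(W_{j/n}-W_{(j-1)/n})$ and

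$$\varphi_j=\mathbb E\Big[n\int_{(j-1)/n}^{j/n}\varphi_t\,dt\,\Big|\,Z_1,\dots,Z_{j-1}\Big].$$

By Jensen's inequality, $\mathbb E\varphi_j^2\le1/\alpha$. By martingale convergence, these step controls tend to $\varphi$ in $L^2(dt\times\mathbb P)$. Set $\varphi_n=0$, at a cost of at most $n^{-1/2}$. Perturb the other $\varphi_j$ in $L^2$ to be bounded and Lipschitz with $0<\mathbb E\varphi_j^2<1/\alpha$. For large $n$ we obtain

$$\mathbb E\,\ell\Big(n^{-1/2}\sum_j(1-\varphi_j)Z_j\Big)<\kappa_\ell(\alpha)+\epsilon.$$

By construction $|\hat b|=1$ and $A\hat b=n^{-1/2}\sum_j(1-\varphi_j)\odot\xi_j$. It therefore suffices to prove that the empirical law of the rows of $(\xi_1,\dots,\xi_j)$ tends to $N(0,I_j)$ in quadratic Wasserstein distance, in probability. This is clear for $j=1$.

Assume it for $j$. Then $w_i\cdot w_l/M\to\mathbf 1_{i=l}\,\mathbb E\varphi_i^2$ for $i,l\le j$. We use Gaussian conditioning [3]: given the products computed so far, the block of $A$ orthogonal to all previous left and right query vectors is still standard Gaussian.

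The vector $w_j$ is within $o(\sqrt M)$ of a vector orthogonal to $w_1,\dots,w_{j-1}$, and $\|A\|=O(\sqrt D)$. So the projection of $D^{-1}A^\top w_j$ onto $\{e_1,\dots,e_j\}^\perp$ equals $(\alpha\mathbb E\varphi_j^2)^{1/2}z+o(1)$, with a fresh $z\sim N(0,I_D/D)$. Hence

$$e_{j+1}=-(\alpha\mathbb E\varphi_j^2)^{1/2}z+(1-\alpha\mathbb E\varphi_j^2)^{1/2}z_j+o(1).$$

It follows that $w_j\cdot Ae_{j+1}/M\to-\mathbb E\varphi_j^2$. For $i<j$ we have $w_i\cdot Ae_{j+1}/M\to0$, because $A^\top w_i/M$ is bounded and was known before $z$ and $z_j$.

Thus the component of $Ae_{j+1}$ in the span of $w_1,\dots,w_j$ is $-w_j+o(\sqrt M)$. By conditioning again, the remaining component is a fresh standard Gaussian vector up to $o(\sqrt M)$. The same is then true of $\xi_{j+1}$, which completes the induction. ∎

### 6.6. Proof of Theorem 1

The upper bound follows from Theorem 4. The minimum is an $M^{-1/2}$-Lipschitz function of $A$ in Frobenius norm, so it concentrates. It remains to prove $\liminf\mathbb E\min H\ge\kappa_\ell(\alpha)$.

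Replacing $\ell$ by $\mathbb E\ell(\cdot+\epsilon Z)$ changes both sides by at most $\epsilon$. The measure $\ell''$ is a mixture of an atom at $0$ and uniform measures on symmetric intervals. Its Gaussian smoothing is therefore positive, even and nonincreasing on $[0,\infty)$. So we may assume that $h=\beta\ell$ satisfies the hypotheses of Theorem 3 for every $\beta\ge1$. Let $\mu$ be a maximizer, with support $[0,q_*]$.

*From the free energy to the minimum.* A cap of Euclidean radius $1/\beta$ has measure at least $(3\beta)^{-D}$, and $MH$ is $\sqrt M\|A\|$-Lipschitz. Restricting $\mathcal Z$ to the cap around a minimizer gives
$$-\log\mathcal Z\le\beta M\min H+\sqrt M\|A\|+D\log(3\beta).$$
By Proposition 1,

$$\liminf\mathbb E\min H\ge\frac{\mathcal P(\mu)}{\alpha\beta}-\frac{2+\log(3\beta)}\beta. \tag{25}$$

*From the maximizer to a control.* By (13) and Theorem 3, $\mathbb Eg(t,X_t)^2\le1/\alpha$ on $[0,q_*]$. If $q_*>0$, equality holds, because $\Gamma$ vanishes identically there. So $\varphi_t=g(t,X_t)\mathbf 1_{t\le q_*}$ is feasible in (3).

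By (7), the process $V_t=X_t-\chi(t)u(t,X_t)$ satisfies $dV=(1-g)\,dW$, with $V_0=0$ and $V_1=X_1$. Since $\ell$ is 1-Lipschitz and convex,

$$\kappa_\ell(\alpha)\le\mathbb E\ell(V_{q_*})+\sqrt{1-q_*}\le\mathbb E\ell(X_1)+\sqrt{1-q_*}.$$

Using (7) again and integrating by parts,

$$\alpha\beta\,\mathbb E\ell(X_1)=\alpha\Phi(0,0)-\frac\alpha2\int_0^1\chi\,\mathbb EG^2\,dt\le\alpha\Phi(0,0)-\frac12\int_0^{q_*}\frac{dt}\chi\le\mathcal P(\mu).$$

Together with (25), this gives

$$\liminf\mathbb E\min H\ge\kappa_\ell(\alpha)-\sqrt{1-q_*}-\frac{2+\log(3\beta)}\beta.$$

*The limit $\beta\to\infty$.* We must show that $s=1-q_*\to0$. As $\mu=1$ on $[q_*,1]$, we have $g(q_*,x)=1-v(x)/s$, where $v(x)$ is the variance of the density proportional to $\exp(-\beta\ell(y)-(y-x)^2/2s)$.

Suppose that $s$ stays bounded away from $0$ along a sequence $\beta\to\infty$. Since $\ell$ has its unique minimum at $0$, $v\to0$ uniformly on compact sets. Moreover $\mathbb EX_{q_*}^2\le1$, because $xu\ge0$. Hence $\mathbb Eg(q_*,X_{q_*})^2\to1>1/\alpha$, contradicting the feasibility shown above. ∎

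### 6.7. Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Let $Y=\int_0^1\psi_t\,dW_t$ satisfy $|Y|\le1$, and put $s(t)=(\mathbb E\psi_t^2)^{1/2}$. For any feasible $\varphi$, the Itô isometry and Cauchy–Schwarz give

$$\mathbb E\Big|\int_0^1(1-\varphi)\,dW\Big|\ge\mathbb E[YW_1]-\alpha^{-1/2}\int_0^1s(t)\,dt. \tag{26}$$

First let $\lambda Y$ be $W_1$ clipped to $[-\lambda,\lambda]$. Then $\lambda^2\int s^2=1/\alpha$, so $\kappa_G=\mathbb E[YW_1]-\alpha^{-1/2}(\int s^2)^{1/2}$. Here $\psi_t=\lambda^{-1}\mathbb P(|W_1|<\lambda\mid W_t)$, so $s$ is not constant. Hence $\int s<(\int s^2)^{1/2}$, and $\kappa>\kappa_G$.

Next let $Y=\operatorname{sign}W_1$. Then $\psi_t$ is twice the $N(0,1-t)$ density at $W_t$, and $s(t)^2=\frac2\pi(1-t^2)^{-1/2}$. So (26) gives (4). Conversely, take $\varphi_t=\alpha^{-1/2}\psi_t/s(t)$. By dominated convergence, its cost equals the right side of (26) up to $o(\alpha^{-1/2})$. ∎

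*Corollary 1.* Write a unit vector $b\notin\mathcal V^\perp$ as $w\cos\theta+v\sin\theta$, with unit vectors $w\in\mathcal V^\perp$ and $v\in\mathcal V$, and $0<\theta\le\pi/2$. By Theorem 1 applied in $\mathcal V$, the inliers contribute at least
$$\sqrt D\,\big(\nu\kappa(\nu/\delta)/\sqrt\delta-o(1)\big)\sin\theta$$
to the objective at $b$. They contribute nothing at $w$. The contributions of the outliers at $b$ and $w$ differ by at most
$$\sqrt M\,\|\mathcal O\|\,|b-w|\le\sqrt{2D}\,(\alpha+\sqrt\alpha+o(1))\sin\theta.$$
By (6), with high probability every global minimizer lies in $\mathcal V^\perp$.

The restriction of $A$ to $\mathcal V^\perp$ is a standard Gaussian $M\times(D-d)$ matrix. So (2) and Theorem 1 give the optimal value.

Hardt and Moitra [9, Theorem 1.2] find the inliers in expected polynomial time under two conditions: their fraction exceeds $d/D$, and any $D$ points are linearly independent exactly when at most $d$ of them are inliers. The first holds by (6), and the second holds almost surely. Having found $\mathcal V$, run Algorithm 1 on the restricted matrix. ∎

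## 7. Conclusions

We determined the limiting global minimum of DPCP on uniform random data at every ratio $\alpha>1$, and showed that it is attained to any fixed accuracy in linear time. Both facts come from the absence of an overlap gap for smooth losses with a symmetric unimodal second derivative. Three questions remain open: how the number of iterations depends on the accuracy, whether the recursion of linear programs in [21] reaches the same value, and what happens when inliers are present but (6) fails.

## References

[1] A. Auffinger and W.-K. Chen. On properties of Parisi measures. *Probab. Theory Related Fields*, 2015.

[2] V. Bhattiprolu. Inapproximability of $\ell_1\to\ell_2$ subspace distortion. arXiv:2611.22531, 2026.

[3] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[4] P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.

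[5] A. El Alaoui and M. Sellke. Algorithmic pure states for the negative spherical perceptron. *J. Stat. Phys.*, 2022.

[6] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.

[7] S. Franz, A. Sclocchi, and P. Urbani. Critical jammed phase of the linear perceptron. *Phys. Rev. Lett.*, 2019.

[8] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

[9] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. In *COLT*, 2013. arXiv:1211.1041.

[10] B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. In *FOCS*, 2022.

[11] A. Jagannath and I. Tobasco. A dynamic programming approach to the Parisi functional. *Proc. Amer. Math. Soc.*, 2016.

[12] G. Lerman, M. McCoy, J. Tropp, and T. Zhang. Robust computation of linear models by convex relaxation. *Found. Comput. Math.*, 2015.

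[13] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. In *FOCS*, 2019.

[14] A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970, 2024.

[15] J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. *Probab. Math. Phys.*, 2021.

[16] Q. Qu, J. Sun, and J. Wright. Finding a sparse vector in a subspace: Linear sparsity using alternating directions. In *NIPS*, 2014.

[17] J. W. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.*, 1985.

[18] H. Späth and G. A. Watson. On orthogonal linear $\ell_1$ approximation. *Numer. Math.*, 1987.

[19] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.

[20] M. Talagrand. Free energy of the spherical mean field model. *Probab. Theory Related Fields*, 2006.

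[21] M. C. Tsakiris and R. Vidal. Dual principal component pursuit. In *ICCV Workshops*, 2015. Extended version in *J. Mach. Learn. Res.*, 2018.

[22] Z. Zhu, Y. Wang, D. Robinson, D. Naiman, R. Vidal, and M. C. Tsakiris. Dual principal component pursuit: Improved analysis and efficient algorithms. In *NeurIPS*, 2018.
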